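# A Short Proof of The Excess Risk Bound for Multi-Step MAML Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short, self-contained proof of the main theorem of Zhou, Zou, Yuan, Feng, Xiong and Hoi [1], which bounds the excess risk of MAML after $q$ gradient steps on a new task. Their four lemmas are replaced by one recursion and one chain of inequalities. The key simplification is to compare the adapted model with the initialization and take the expectation before bringing in the task optimum. This improves the constants and avoids a step of the original proof that fails for nonconvex losses. Sec. A states the results and discusses earlier proofs. Sec. B then proves Theorem 1. Finally, Sec. C derives the corollary for multiple initializations and explains why the order of the comparisons matters.

## A Main Results

### A.1 Problem Setting and Statements

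**Setting.** A task $T\sim\mathcal T$ is a distribution over examples $z=(x,y)$, and $D_T=(z_1,\dots,z_K)$ is an i.i.d. sample from $T$. For $\theta\in\mathbb R^d$, write $\ell_z(\theta)=\ell(f(\theta,x),y)$. The expected and empirical losses of the task are

$$
\mathcal L(\theta)=\mathbb E_{z\sim T}[\ell_z(\theta)],\qquad \mathcal L_{D_T}(\theta)=\frac1K\sum_{i=1}^K\ell_{z_i}(\theta).
$$

As usual, $\mathcal L$ is finite and all maps are measurable. Excess risk is measured against any optimal task parameter $\theta_T^*\in\operatorname{argmin}_{\theta\in\mathbb R^d}\mathcal L(\theta)$. MAML [2] starts from a learnt initialization $\theta^*$, fixed before $D_T$ is drawn, and runs

$$
\theta_T^0=\theta^*,\qquad \theta_T^{t+1}=\theta_T^t-\alpha\nabla\mathcal L_{D_T}(\theta_T^t).
$$

**Results.** The following is Theorem 1 of [1], with both inequalities displayed in Appendix B.2 of its supplement. Convexity is not assumed.

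**Theorem 1.** *Let every $\ell_z$ be $G$-Lipschitz and $L_s$-smooth (that is, $\nabla\ell_z$ is $L_s$-Lipschitz), and let $0<\alpha\le 1/L_s$. For all $q,K\ge1$,*

$$
\begin{aligned}
\mathbb E_{T}\mathbb E_{D_T}\big[\mathcal L(\theta_T^q)-\mathcal L(\theta_T^*)\big]
&\le \frac{2G^2[(1+2\alpha L_s)^q-1]}{L_sK}+\mathbb E_{T}\mathbb E_{D_T}\big[\mathcal L_{D_T}(\theta_T^q)-\mathcal L(\theta_T^*)\big]\\
&\le \frac{2G^2[(1+2\alpha L_s)^q-1]}{L_sK}+\frac1{2\alpha}\mathbb E_{T}\|\theta^*-\theta_T^*\|^2 .
\end{aligned}
$$

The proof gives more. One may replace $1+2\alpha L_s$ by $1+\alpha L_s$ and $\frac1{2\alpha}$ by $\frac{L_s}2$, and this sharper statement holds for all $0<\alpha\le 2/L_s$.

TSA-MAML [1] learns $m$ initializations and starts task $T$ from an assigned one, $\mathcal A(\{\theta_j^*\}_{j=1}^m,T)$. We take the assignment to depend on the task and not on the sample $D_T$, as the argument in [1] also requires.

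**Corollary 1.** *Theorem 1 holds for TSA-MAML, with $\theta^*$ replaced by $\mathcal A(\{\theta_j^*\}_{j=1}^m,T)$.*

### A.2 Comparison with Earlier Proofs

**The first inequality.** Lemmas 3 and 4 of [1] express each iterate as the minimizer of a strongly convex surrogate, in the spirit of the proximal analysis in [3]. They compare the surrogates of two neighbouring samples, solve a recursion involving all earlier iterates, and then exchange a training example with an independent copy.

The stability literature offers shorter routes. One combines the $(1+\alpha L_s)$-expansiveness of a gradient step, used by Hardt, Recht and Singer [4], with the exchange lemma of Bousquet and Elisseeff [5]. See [6, Corollary 15] for the full-batch version. Deleting an example, instead of replacing it, removes the independent copy and the exchange as well. We take this device from Schliserman and Koren [7, Secs. 3.1–3.2], who state it for convex losses. The first half of our proof is their argument with the expansion factor of [4], and we claim no novelty for that technique.

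**The second inequality.** These stability bounds do not supply the second inequality, and the only earlier argument we know for it is Lemmas 1 and 2 of [1]. It compares the first iterate with $\theta_T^*$ on each sample, using a proximal surrogate and two Taylor expansions, and treats the later iterates separately. The expansions take the curvature to lie in $(0,L_s]$, whereas smoothness only gives $[-L_s,L_s]$. Sec. C.2 shows that the resulting lemma can fail.

Our observation is that this whole comparison can be dropped. The training loss never exceeds its initial value, a standard fact also used in [8, Corollary 8]. That initial value has mean $\mathcal L(\theta^*)$, and $\mathcal L$ has zero gradient at $\theta_T^*$. The two lemmas thus reduce to the single line (4) below, which is valid without convexity.

## B Proof of The Main Result in Sec. A.1

### B.1 Auxiliary Facts

Since $\|\nabla\ell_z\|\le G$, we may differentiate under the expectation. Hence $\mathcal L$, like $\mathcal L_{D_T}$, is $G$-Lipschitz and $L_s$-smooth. All iterates below stay within $q\alpha G$ of $\theta^*$, so their losses are integrable.

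We also use the textbook bound [9, Lemma 1.2.3] for an $L_s$-smooth function $F$:

$$
F(v)\le F(u)+\langle\nabla F(u),v-u\rangle+\frac{L_s}{2}\|v-u\|^2. \tag{1}
$$

It follows by integrating $\langle\nabla F(u+s(v-u))-\nabla F(u),\,v-u\rangle\le sL_s\|v-u\|^2$ over $s\in[0,1]$.

### B.2 Proof of Theorem 1

*Proof.* Fix a task $T$. Write $\theta^t=\theta_T^t$, $\mathbb E=\mathbb E_{D_T}$ and $\rho=1+\alpha L_s$.

**First inequality.** Fix $i$, and let $u^t$ be the iterates of gradient descent from $\theta^*$, with step size $\alpha$, on the $L_s$-smooth function $F=\frac1K\sum_{j\ne i}\ell_{z_j}$. Since $\mathcal L_{D_T}=F+\frac1K\ell_{z_i}$,

$$
\|\theta^{t+1}-u^{t+1}\|
=\Big\|\theta^t-u^t-\alpha\big(\nabla F(\theta^t)-\nabla F(u^t)\big)-\frac\alpha K\nabla\ell_{z_i}(\theta^t)\Big\|
\le\rho\,\|\theta^t-u^t\|+\frac{\alpha G}{K}. \tag{2}
$$

The point $u^q$ is independent of $z_i$, so $\mathbb E[\mathcal L(u^q)-\ell_{z_i}(u^q)]=0$. Therefore

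$$
\mathbb E\big[\mathcal L(\theta^q)-\ell_{z_i}(\theta^q)\big]
\overset{①}{\le}2G\,\mathbb E\|\theta^q-u^q\|
\overset{②}{\le}\frac{2\alpha G^2}{K}\sum_{t=0}^{q-1}\rho^t
=\frac{2G^2(\rho^q-1)}{L_sK}, \tag{3}
$$

where ① holds because $\mathcal L-\ell_{z_i}$ is $2G$-Lipschitz, and ② unrolls (2) from $\theta^0=u^0$. Averaged over $i$, the left side of (3) is $\mathbb E[\mathcal L(\theta^q)-\mathcal L_{D_T}(\theta^q)]$. As $\rho\le1+2\alpha L_s$, this gives the first inequality for the task $T$.

**Second inequality.** By (1), step $t$ lowers $\mathcal L_{D_T}$ by at least $\alpha\big(1-\frac{\alpha L_s}2\big)\|\nabla\mathcal L_{D_T}(\theta^t)\|^2\ge0$. Hence

$$
\mathbb E\big[\mathcal L_{D_T}(\theta^q)\big]\le\mathbb E\big[\mathcal L_{D_T}(\theta^*)\big]
\overset{①}{=}\mathcal L(\theta^*)
\overset{②}{\le}\mathcal L(\theta_T^*)+\frac{L_s}{2}\|\theta^*-\theta_T^*\|^2, \tag{4}
$$

where ① holds because $\theta^*$ does not depend on $D_T$, and ② is (1) with $\nabla\mathcal L(\theta_T^*)=0$. As $L_s\le1/\alpha$, this gives the second inequality for the task $T$.

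Taking the expectation over $T\sim\mathcal T$ finishes the proof. □

## C Proofs of The Remaining Claims in Sec. A

### C.1 Proof of Corollary 1

*Proof.* Once $T$ is fixed, $\mathcal A(\{\theta_j^*\}_{j=1}^m,T)$ is a point that does not depend on $D_T$. Sec. B.2 uses no other property of $\theta^*$, so it applies unchanged. □

### C.2 Why The Expectation Must Come First

This subsection supports the comparison in Sec. A.2 and is not needed for Theorem 1. Lemma 1 of [1] asserts that, for smooth losses, $\alpha\le1/L_s$, every sample and every point $v$,

$$
\mathcal L_{D_T}(\theta_T^1)-\mathcal L_{D_T}(v)\le\frac1{2\alpha}\|\theta^*-v\|^2. \tag{5}
$$

**Failure for an arbitrary point.** On $\mathbb R$, let

$$
a(\theta)=\begin{cases}9-\frac12\theta^2,&|\theta|\le3,\\[2pt] \frac12\big(\max\{6-|\theta|,0\}\big)^2,&|\theta|>3.\end{cases}
$$

This function is nonnegative, $3$-Lipschitz and $1$-smooth. Take $\ell_z=a$ for all $z$, $\alpha=1$, $\theta^*=1$ and $v=3$. Then $\theta_T^1=2$, and (5) reads $\frac52\le2$, which is false. The loss does not depend on the data, so (5) fails in expectation too. Thus Theorem 1 would be false with an arbitrary point in place of the optimum $\theta_T^*$.

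**Failure at the task optimum.** Now let $\ell_z=a$ with probability $\frac14$ and $\ell_z=b$ otherwise, where $b$ is the Huber loss with $b(2)=0$ and $b'(\theta)=\max\{-3,\min\{3,\theta-2\}\}$. The derivative $\mathcal L'=\frac14a'+\frac34b'$ is negative for $\theta<3$ and positive for $\theta>3$, so $\theta_T^*=3$. With probability $4^{-K}$ we have $\mathcal L_{D_T}=a$, and then (5) fails at $v=\theta_T^*$ as above. So the second inequality of Theorem 1 does not hold sample by sample, although (4) proves it in expectation.

**Convex losses.** If the losses are convex, (5) is correct for every $v$ by a standard computation. With $g=\nabla\mathcal L_{D_T}(\theta^*)$, bound (1) and convexity give

$$
\mathcal L_{D_T}(\theta_T^1)-\mathcal L_{D_T}(v)\le\langle g,\theta^*-v\rangle-\frac\alpha2\|g\|^2\le\frac1{2\alpha}\|\theta^*-v\|^2 .
$$
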